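# CONTINUOUS (s, S) POLICIES IN POLYNOMIAL TIME FOR DEMAND DENSITIES ANALYTIC IN A SECTOR

Claude

*Autonomous unpublished manuscript*

### THE SECTOR ALGORITHM

**Abstract**

Bázsa and den Iseger (2001) compute optimal $(s,S)$ policies for continuous demand by passing from one local minimum of the cost to a better one. Their running time depends on the number of local minima and on local convergence rates. We give an algorithm which finds a policy with cost within $\varepsilon$ of the global optimum in time polynomial in $\log(1/\varepsilon)$, the input length and a regularity parameter $b$. The demand densities must be analytic in a sector of half-angle $1/b$, with a growth bound there. The holding and backlog costs must be convex, Lipschitz and coercive, the fixed costs must not increase in expectation, and all data must be efficiently computable. Every rational phase-type density qualifies, with $b$ polynomial in its binary description. So do gamma, Weibull and lognormal densities, with $b$ depending polynomially on the shape parameter and its reciprocal. The result covers Markov-modulated demand under the finite horizon and discounted criteria and, for an irreducible chain, under the average cost criterion. Conversely, for every fixed piecewise exponential-polynomial density with rational breakpoints, at least two in number, the finite horizon problem with rescaled demands is #P-hard at this accuracy. The uniform density is an example.

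## 1. Introduction

In this article we show that, for a class of demand densities containing all phase-type densities, a globally $\varepsilon$-optimal $(s,S)$ policy can be computed in time polynomial in the size of the problem and in $\log(1/\varepsilon)$. The optimality of these policies goes back to Scarf (1960). Song and Zipkin (1993) and Sethi and Cheng (1997) extended it to demand driven by a Markov chain. Computing the policies is difficult because the cost is not convex and the range of relevant inventory levels can be exponentially long in the size of the data.

For stationary discrete demand, Zheng and Federgruen (1991) enumerate this range. For continuous demand, Federgruen and Zipkin (1985) use policy iteration, and Sahin (1982) shows that a line search suffices when the costs are linear and the renewal function is concave. Bázsa and den Iseger (2001) also avoid discretization. They evaluate the cost by Laplace inversion and visit its local minima with linearly convergent subroutines. Their work raises the question whether the *whole* optimization can be done at a price polynomial in the number of correct digits. Their analysis does not settle this, since it bounds neither the number of local minima nor the convergence rates in terms of the data. The best complexity guarantees known to us for related models are the finite horizon approximation schemes of Halman et al. (2009, 2012) and Halman and Nannicini (2018). These are polynomial in $1/\varepsilon$, hence exponential in the number of digits.

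We answer the question for densities analytic in a sector and convex costs. The precise conditions are Assumptions 2.1 and 2.2, and the running time is polynomial in the parameter $b$ occurring there. Theorem 4.8 treats finite horizon and discounted models with any number of demand states. Theorem 4.9 treats the average cost, and includes the cost function of Bázsa and den Iseger. The scales of costs and demands, and the effective horizon of a discounted model, enter only through their logarithms. Theorem 5.1 shows that piecewise analyticity is not enough: with two breakpoints, the finite horizon problem is #P-hard.

The algorithm rests on three facts.

(a) Once the problem without fixed costs is solved, the remaining problem is the minimization of a *convex* aid function, with one variable for each demand state (Section 4.1). This needs no analyticity.

(b) Evaluating the aid function requires an optimal stopping problem to be solved. This is done in one sweep from left to right, with one event per demand state. Each event costs a convolution with a Markov renewal density (Section 4.4).

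(c) These renewal densities are again analytic in a sector, whose angle is only polynomially smaller (Section 4.2). Therefore all functions in the sweep are described to $q$ digits by polynomially many polynomial pieces, even on an exponentially long interval (Section 4.3). Such a description can be minimized globally, however many local minima it has.

Fact (c) is the main difficulty. It is an analogue, for semi-Markov kernels, of the theorem of Dmitriev and Dynkin (1946) on the eigenvalues of Markov chains.

## 2. The model and its marginal cost

There are $m$ demand states. In each period we observe the state $i$ and the inventory position $x\in\mathbb R$, raise the position to some $y\ge x$, and pay
$$K_i\mathbf 1\{y>x\}+c_i(y).$$
With probability $P_{ij}$ the system moves to state $j$ and position $y-D_{ij}$, where $D_{ij}>0$ is drawn afresh from a density $f_{ij}$. With the remaining probability the process stops. We minimize the expected total cost. An $(s,S)$ policy orders up to $S_i$ in state $i$ exactly when $x<s_i$.

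The matrix $P$ is rational and substochastic, with spectral radius below 1. A discounted model has $P=\alpha\Pi$ with $\Pi$ stochastic. In a finite horizon model the state includes the period. Put
$$\tau:=(I-P)^{-1}\mathbf 1,\qquad H:=\max_i\tau_i,\qquad (\mathcal Pg)_i(x):=\sum_jP_{ij}\,\mathbb E\,g_j(x-D_{ij}).$$
Since $P\tau=\tau-\mathbf 1$, the operator $\mathcal P$ is a contraction in the norm $\max_i\sup_x|g_i(x)|/\tau_i$. All contractions below refer to this norm. Operations and inequalities on vectors are componentwise.

We count bit operations. The input consists of $P$, the rational vector $K$, the parameters describing $f_{ij}$ and $c_i$, and an integer $b\ge4$. Let $n$ be the input length plus $b$. By Cramer's rule, $\log H\le\operatorname{poly}(n)$.

A *table* is a piecewise polynomial on an interval $[-X,X)$, $X\in\mathbb N$, with finitely many pieces $[x,x')$. Its breakpoints and coefficients are rational and are all listed in binary. Sums, integrals, positive parts and near-minimizers of tables can be found to $q$ digits in polynomial time. Sturm sequences decide whether a table exceeds a given rational on a given interval. See Konečný and Neumann (2017) for this kind of representation.

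Write $\Sigma(\theta):=\{z\ne0:|\arg z|<\theta\}$.

**Assumption 2.1.** Each density $f=f_{ij}$ extends analytically to $\Sigma(1/b)$, and there
$$|zf(z)|\le 2^b\min\{|z|^{1/b},\,|z|^{-1-1/b}\}.$$
At a rational point $z$ of the sector, $f(z)$ can be calculated within $2^{-q}$ in time polynomial in $n$, $q$ and the length of $z$.

**Assumption 2.2.** We have $0\le K_i\le2^b$ and $PK\le K$. Each $c_i$ is convex and nonnegative. With $c_i'$ its right derivative,
$$c_i(0)\le2^b,\qquad |c_i'|\le2^b,\qquad c_i'(-2^b)\le-2^{-b},\qquad c_i'(2^b)\ge2^{-b}.$$
The number $c_i(0)$, and a table for $c_i'$ on $[-X,X)$, can be calculated with uniform error $2^{-q}$ in time polynomial in $n$, $q$ and $\log X$.

The inequality $PK\le K$ is the usual condition for the optimality of $(s,S)$ policies. Both assumptions remain true when $b$ is increased. Remark 4.6 verifies Assumption 2.2 for the standard lead time costs.

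**Remark 2.3.** The following densities, with rational parameters, satisfy Assumption 2.1. So do their finite rational mixtures.

(i) *Gamma and Weibull*, with shape $k$ and rate $\beta$. Here $zf(z)$ is a multiple of $(\beta z)^ke^{-\beta z}$ or $(\beta z)^ke^{-(\beta z)^k}$, so $b=\operatorname{poly}(k,1/k,|\log\beta|)$ suffices.

(ii) *Lognormal*, with parameters $\mu,\sigma$. Here $|zf(z)|$ is a multiple of $\exp\{((\arg z)^2-(\log|z|-\mu)^2)/2\sigma^2\}$, so $b=\operatorname{poly}(|\mu|,\sigma,1/\sigma)$ suffices.

(iii) *Phase-type*, $f(z)=\boldsymbol\alpha e^{z\mathbf T}\mathbf t$, with $k$ phases. By Dmitriev and Dynkin (1946), every eigenvalue $\lambda$ of $\mathbf T$ satisfies $|\arg(-\lambda)|\le\pi/2-\pi/(k+1)$. Also $|\lambda|\ge1/\|\mathbf T^{-1}\|$. The Schur form gives
$$\|e^{z\mathbf T}\|_2\le e^{\max_\lambda\operatorname{Re}z\lambda}\sum_{j<k}(|z|\,\|\mathbf T\|_F)^j/j!$$
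(Van Loan 1977). Hence $b$ can be taken polynomial in the binary length of $(\boldsymbol\alpha,\mathbf T)$, however different the rates are. Scaling and squaring evaluates $f$.

One equation will be used twice.

**Lemma 2.4.** *Let each $r_i$ be nondecreasing, right-continuous and bounded above. Then*
$$v=r+\mathcal Pv^+\tag{2.1}$$
*has a unique solution which is bounded above. It is nondecreasing and right-continuous. If $r\le0$ on $(-\infty,x_0]$, then $v=r$ there.*

*Proof.* The map $g\mapsto(r+\mathcal Pg)^+$ is a contraction on bounded functions, and its fixed point is $v^+$. The iterates from $g=0$ are nondecreasing. Demands are positive, so the iterates vanish on $(-\infty,x_0]$ if $r\le0$ there. Finally, $\mathcal Pg$ is continuous for bounded $g$. □

The *marginal cost* $u$ is the solution of (2.1) for $r=c'$:
$$u=c'+\mathcal Pu^+.\tag{2.2}$$
It satisfies $|u_i|\le2^b\tau_i$ and $u\ge c'$, and $u=c'$ on $(-\infty,-2^b]$. Hence
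$$s_i^*:=\min\{x:u_i(x)\ge0\}\in(-2^b,2^b].$$
Define
$$B_i(x):=\int_{-\infty}^xu_i^+(t)\,dt,\qquad \tilde c:=c+\mathcal PB-B.$$
Then $\tilde c=c$ on $(-\infty,-2^b]$, and by (2.2)
$$\tilde c_i(x)=c_i(-2^b)+\int_{-2^b}^x\min\{u_i(t),0\}\,dt.\tag{2.3}$$
Thus $B_i$ is convex and vanishes to the left of $s_i^*$, while $\tilde c_i$ is nonincreasing and is constant to the right of $s_i^*$.

## 3. Bounds separating the reorder and order-up-to levels

The optimality equation is
$$G=c+\mathcal PV,\qquad V_i(x)=\min\Big\{G_i(x),\ K_i+\min_{y\ge x}G_i(y)\Big\}.\tag{3.1}$$
The next lemma places $s_i^*$ between the optimal reorder and order-up-to levels. Bounds of this kind are due to Veinott and Wagner (1965) for $m=1$, and to Song and Zipkin (1993) for modulated demand. We need the consequence (3.4), from which the constraint $y\ge x$ has disappeared.

**Lemma 3.1.** *Equation (3.1) has a solution with $V\ge0$ and $V-B$ bounded. The function $G_i$ is Lipschitz with constant $2^bH$, and is nonincreasing on $(-\infty,s_i^*]$. Moreover,*
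$$G_i(y)\ge G_i(x)+(y-x)u_i(x)-K_i\qquad(x\le y).\tag{3.2}$$
*With $w_i^*:=K_i+\min_yG_i(y)$,*
$$V_i=\min\{G_i,w_i^*\}\ \text{ on }(-\infty,s_i^*],\qquad V_i=G_i\ \text{ on }[s_i^*,\infty),\tag{3.3}$$
*and on the whole line*
$$V=\min\{c+\mathcal PV,\ w^*+B\}.\tag{3.4}$$

*Proof.* Apply value iteration, starting from $B$. We show that each iterate $V$ is nonnegative, that $V_i$ is $2^b\tau_i$-Lipschitz, and that
$$(y-x)u_i^+(x)-K_i\ \le\ V_i(y)-V_i(x)\ \le\ B_i(y)-B_i(x)\qquad(x\le y).\tag{3.5}$$
All this holds for $B$. The first two properties are preserved because $c\ge0$ and $\mathbf 1+P\tau=\tau$.

Suppose $V$ satisfies (3.5), and let $G=c+\mathcal PV$. By (2.2) and $PK\le K$,
$$(y-x)u_i(x)-K_i\ \le\ G_i(y)-G_i(x)\ \le\ \int_x^yu_i(t)\,dt.$$
The right inequality shows that $G_i$ is nonincreasing up to $s_i^*$. The left one shows that ordering is useless at $x\ge s_i^*$. So the next iterate $\bar V$ has the form (3.3). This gives the right inequality of (3.5) for $\bar V$ on each side of $s_i^*$, hence everywhere. It also gives the left inequality for $x\ge s_i^*$. For $x<s_i^*$ the left inequality reads $\bar V_i(x)\le K_i+\bar V_i(y)$, which holds by the definition of $\bar V$.

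By (3.3) and (2.3), the first iterate differs from $B$ by a bounded function. The iteration is a contraction, so it converges uniformly, and the inequalities pass to the limit.

For $x\le s_i^*$, (3.4) is the same as (3.3). For $x\ge s_i^*$ it follows from $G_i(x)=V_i(x)\le V_i(s_i^*)+B_i(x)\le w_i^*+B_i(x)$. □

Call a policy *$\delta$-greedy* if in every state $(i,x)$ its choice $y$ satisfies $K_i\mathbf 1\{y>x\}+G_i(y)\le V_i(x)+\delta$. Put
$$Y:=2^{2b+1},\qquad\bar w:=2^{b+1}H.$$

**Lemma 3.2.** *Every policy costs at least $V$, and a $\delta$-greedy policy costs at most $V+\delta H$. Each $G_i$ attains its minimum in $[-2^b,Y]$, and $0\le w_i^*\le\bar w$.*

*Proof.* Let $x_t,y_t$ be the positions before and after ordering in period $t$. Set all terms to zero after the process stops. If a policy has finite cost, then $\mathbb E|y_t|\to0$, because $c_i(y)\ge2^{-b}(|y|-2^b)$. Since $0\le V_i(x)\le\text{const}\cdot(1+x^+)$ and $x_{t+1}\le y_t$, the expected value of $V$ at time $t+1$ tends to zero. Summing (3.1) along the trajectory gives the lower bound. The same sum gives the upper bound, since $V\ge0$ and the expected number of periods is at most $H$.

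The function $G_i$ is nonincreasing up to $s_i^*>-2^b$. By (3.2), $G_i(y)>G_i(2^b)$ for $y>Y$. This locates the minimum.

Ordering up to 0 in every period shows that $V_i(x)\le\bar w$ for $x\le0$. By (3.3), $V_i(x)=w_i^*$ for all sufficiently negative $x$. □

## 4. A polynomial algorithm for the continuous case

### 4.1. A convex aid function

For $w\in\mathbb R^m$, the map $V\mapsto\min\{c+\mathcal PV,\ w+B\}$ is a contraction. It moves $B$ by the bounded function $\min\{\tilde c,w\}$. So it has a unique fixed point $V^w$ at bounded distance from $B$. Define
$$G^w:=c+\mathcal PV^w,\qquad R_i(w):=K_i+\min_{|y|\le Y}G_i^w(y),$$
$$\Theta(w):=-\sum_iw_i+2mH\max_i\big(w_i-R_i(w)\big)^+.$$

**Theorem 4.1.** *The function $\Theta$ is convex on $\mathbb R^m$, and for all $w$, $i$ and $x$,*
$$\Theta(w)-\Theta(w^*)\ge\|w-w^*\|_1,\qquad |G_i^w(x)-G_i(x)|\le H\|w-w^*\|_\infty .$$
*Furthermore $G^w=w+B-v^w$, where $v^w$ solves (2.1) with*
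$$r=r^w:=(I-P)w-\tilde c.\tag{4.1}$$

*Proof.* Iterating the contraction from $B$ shows that $V_i^w(x)$ is concave and nondecreasing in $w$, and that $V^{w+t\tau}\le V^w+t\tau$ for $t\ge0$. Hence $G_i^w(x)$ and $R_i(w)$ are concave and nondecreasing in $w$, the function $\Theta$ is convex, and
$$G^{w+t\tau}\le G^w+t(\tau-\mathbf 1)\qquad(t\ge0).\tag{4.2}$$
By (3.4), $G^{w^*}=G$. So (4.2) and monotonicity give the second inequality of the theorem. By Lemma 3.2, $R(w^*)=w^*$.

Let $e:=\max_i(w_i-R_i(w))^+$ and $t:=\max_i(w_i-w_i^*)/\tau_i$. If $t>0$, then at an index attaining the second maximum
$$w_i^*+t\tau_i=w_i\le R_i(w)+e\le w_i^*+t(\tau_i-1)+e.$$
Thus $t\le e$ in all cases, and $(w_i-w_i^*)^+\le He$ for every $i$. Therefore
$$\|w-w^*\|_1=\sum_i(w_i^*-w_i)+2\sum_i(w_i-w_i^*)^+\le\Theta(w)-\Theta(w^*).$$

Finally, put $v:=w+B-G^w$. Then $v^+=w+B-V^w$ is bounded, and
$$v=w+B-c-\mathcal P(w+B-v^+)=r^w+\mathcal Pv^+.$$
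By (2.3), Lemma 2.4 applies to $r^w$. □

### 4.2. The renewal density in a sector

To solve (2.1) we need renewal densities. Estimating their series term by term is of no use off the real axis. There $|f|$ has integral greater than 1 along a ray, and exponentially many convolution powers may matter. We work with Laplace transforms instead.

Let $D$ have a density $f$ as in Assumption 2.1. The density $F(t):=e^tf(e^t)$ of $\log D$ is analytic for $|\operatorname{Im}t|<1/b$, with $|F(t)|\le2^be^{-|\operatorname{Re}t|/b}$. By Cauchy's theorem, the formula
$$\hat f(\lambda)=\int_{\mathbb R}\exp(-\lambda e^{t-\mathrm i\varphi})\,F(t-\mathrm i\varphi)\,dt,\qquad|\varphi|<1/b,\quad\operatorname{Re}(\lambda e^{-\mathrm i\varphi})\ge0,\tag{4.3}$$
continues the Laplace transform of $f$ to $\Sigma(\pi/2+1/b)$. If $|\arg\lambda|\le\pi/2+1/(2b)$, one of the choices $\varphi=\pm3/(4b)$ gives $\operatorname{Re}(\lambda e^{-\mathrm i\varphi})\ge|\lambda|/(8b)$. For such $\lambda$,
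$$|\hat f(\lambda)|\le2^b\,\Gamma(1/b)\,(8b/|\lambda|)^{1/b}\le3b\,2^b|\lambda|^{-1/b}.\tag{4.4}$$

The bound $2^b$ on $F$ is too large for our purpose. We first replace it by a polynomial multiple of the local probability mass.

**Lemma 4.2.** *Let $0<\eta<1$ and $\ell:=1/(4b)$. There is a number $\Lambda\ge b$, polynomial in $b$ and $\log(1/\eta)$, with the following property. For every partition of $\mathbb R$ into intervals $I$ of length $\ell$, there are $\eta_I\ge0$ with $\sum_I\eta_I\le\eta$ such that*
$$F(t)\le\Lambda(p_I+\eta_I),\qquad|F'(t+\mathrm i\varphi)|\le\Lambda(p_I+\eta_I)\qquad(t\in I,\ |\varphi|\le1/\Lambda),$$
*where $p_I:=\int_IF$.*

*Proof.* On the open disc of radius $4\ell$ about the midpoint $t_I$ we have $|F|\le M_I:=2^{b+1}e^{-|t_I|/b}$. Also $\sum_IM_I\le2^{b+5}b^2$. Choose $d=O(b+\log(1/\eta))$ so that the numbers $\eta_I:=2^{-d}M_I$ sum to at most $\eta$. Let $Q$ be the Taylor polynomial of $F$ of degree $d$ at $t_I$. Then $|F-Q|\le\eta_I$ on the disc of radius $2\ell$, and $|F'-Q'|\le\eta_I/\ell$ on the disc of radius $\ell$.

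Write $\|\cdot\|$ for the supremum on $I$, and put $A_0:=2d^2/\ell$. Markov's inequality for polynomials gives $\|Q^{(k)}\|\le A_0^k\|Q\|$. In particular, $|Q|\ge\|Q\|/2$ on a subinterval of length $1/(2A_0)$. Since $F\ge0$ on $I$,
$$\|Q\|\le4A_0\int_I|Q|\le4A_0(p_I+\eta_I).$$
Taylor's formula gives $|Q'(t+\mathrm i\varphi)|\le A_0e^{A_0|\varphi|}\|Q\|$. So $\Lambda:=12A_0^2$ works. □

Let $P'$ be any matrix with $0\le P'\le P$, and put $\hat P(\lambda):=(P'_{ij}\hat f_{ij}(\lambda))_{ij}$.

**Theorem 4.3.** *There is an angle $0<\varphi_0\le1/(2b)$, independent of $P'$, with $1/\varphi_0\le\operatorname{poly}(m,b,\log H)$, such that*
$$\|(I-\hat P(\lambda))^{-1}\|_\infty\le4H\qquad\text{for }|\arg\lambda|\le\pi/2+\varphi_0.$$

*Proof.* Take $\eta:=1/(6H)$ and $\Lambda$ from Lemma 4.2. Set
$$\gamma:=\frac1m,\qquad\delta:=\frac{\gamma}{10\Lambda},\qquad\kappa:=\frac{\delta^2}{100},\qquad\varphi_0:=\frac{\kappa}{8\Lambda}.$$
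For $\operatorname{Re}\lambda\ge0$ the Neumann series gives the bound $H$. By conjugation, it remains to treat $\lambda=\mathrm i\omega e^{\mathrm i\varphi}$ with $\omega>0$ and $0\le\varphi\le\varphi_0$.

*Step 1: two estimates for one density.* Put
$$p:=\mathbb P(\omega D>\gamma),\qquad\mu:=\mathbb E[\omega D;\ \omega D\le\gamma].$$
Use Lemma 4.2 with a partition having an endpoint at $t_0:=\log(\gamma/\omega)$.

Fix a phase $\vartheta$ and an interval $I$ to the right of $t_0$. On $I$, the variable $\omega e^t$ stays in some $[y_0,2y_0]$ with $y_0\ge\gamma$. So the set of $t\in I$ for which $\omega e^t$ is within $\delta$ of $\vartheta+2\pi\mathbb Z$ has measure at most
$$\Big(2+\frac{y_0}{2\pi}\Big)\frac{2\delta}{y_0}\le\frac{5\delta}{\gamma}=\frac1{2\Lambda}.$$
These sets together carry probability at most $(p+\eta)/2$. Hence
$$\mathbb E[\cos(\omega D-\vartheta);\ \omega D>\gamma]\le p-(1-\cos\delta)(p-\eta)/2.$$
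Since $\vartheta$ is arbitrary and $1-\cos\delta\ge2\delta^2/5$,
$$\big|\mathbb E[e^{-\mathrm i\omega D};\ \omega D>\gamma]\big|\le(1-20\kappa)p+\eta.\tag{4.5}$$

Next, $\int F(t-\mathrm i\varphi)\,dt=1$, so (4.3) gives
$$\hat f(\lambda)-\hat f(\mathrm i\omega)=\int(e^{-\mathrm i\omega e^t}-1)\big(F(t-\mathrm i\varphi)-F(t)\big)\,dt.$$
The first factor has modulus at most $\min\{2,\omega e^t\}$. On $I$, the second has modulus at most $\varphi\Lambda(p_I+\eta_I)$. Since $e^t$ varies by less than a factor 2 on $I$,
$$|\hat f(\lambda)-\hat f(\mathrm i\omega)|\le2\varphi\Lambda(\mu+p+\eta)\le\tfrac14\kappa(\mu+p+\eta).\tag{4.6}$$

*Step 2: a spiral gauge.* Fix $v\in\mathbb C^m$. Some open arc of length $2\pi/m$ contains none of the arguments of the nonzero $v_j$. Let $J$ be its middle part of length $4/m$. All these arguments are at distance at least $\gamma$ from $J$.

Let $\chi$ be the symmetric triangular probability density on $J$. Let $a$ be the $2\pi$-periodic function with $a'=1-2\pi\chi$ and $\min a=0$. Then $a\le2\pi$, and $a'$ is Lipschitz with constant $2m^2$. Define
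$$\Phi(re^{\mathrm i\psi}):=r\,e^{\kappa a(\psi)}\qquad(r\ge0).$$
A function $r\,h(\psi)$ with $h'$ Lipschitz is convex on the plane if $h+h''\ge0$ almost everywhere. Here $h+h''\ge h(1+\kappa a'')\ge0$. So $\Phi$ is convex and positively homogeneous, and
$$|z|\le\Phi(z)\le(1+7\kappa)|z|\le2|z|.$$
Since $a'=1$ outside $J$,
$$\Phi(e^{-\mathrm iy}v_j)=e^{-\kappa y}\Phi(v_j)\le(1-\kappa y/2)\Phi(v_j)\qquad(0\le y\le\gamma).\tag{4.7}$$

*Step 3: conclusion.* Split $\hat f(\lambda)$ into $\mathbb E[e^{-\mathrm i\omega D};\ \omega D\le\gamma]$ and the two quantities estimated in (4.5) and (4.6). By sublinearity and (4.7), $\Phi(\hat f(\lambda)v_j)$ is at most $\Phi(v_j)$ times
$$1-p-\frac{\kappa\mu}2+(1+7\kappa)(1-20\kappa)p+2\eta+\frac\kappa2(\mu+p+\eta)\ \le\ 1+3\eta.$$
This holds for each density $f_{ij}$, with the same $\Phi$.

Let $g:=(I-\hat P(\lambda))v$ and $M:=\max_j\Phi(v_j)$. Then
$$\Phi(v_i)\le\sum_jP_{ij}\Phi(v_j)+3\eta M+2\|g\|_\infty.$$
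Applying the nonnegative matrix $(I-P)^{-1}$ gives $M\le M/2+2H\|g\|_\infty$. Hence $\|v\|_\infty\le4H\|g\|_\infty$ for every $v$. □

The angle must depend on $m$. For a cycle of $m$ states with unit exponential demands and discount factor $\alpha$, there is a pole at $\alpha e^{2\pi\mathrm i/m}-1$. Its argument tends to $\pi/2+\pi/m$ as $\alpha\uparrow1$.

Call $\rho$ a *$b$-kernel* if it is analytic in $\Sigma(1/b)$, satisfies
$$|\rho(z)|\le2^b\max\{|z|^{1/b-1},1\}$$
there, and can be evaluated at positive rationals to $q$ digits in polynomial time. The densities $f_{ij}$ are $b$-kernels.

**Proposition 4.4.** *Let $P'$ be obtained from $P$ by setting some columns to zero. Then every entry of the Markov renewal density $\rho:=\sum_{k\ge1}(P'_{ij}f_{ij})^{*k}$, where the powers are matrix convolution powers, agrees almost everywhere with a $b'$-kernel. Here $b'=\operatorname{poly}(m,b,\log H)$.*

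*Proof.* The transform of $\rho$ is $\hat\rho=(I-\hat P)^{-1}\hat P$. By (4.4) and Theorem 4.3, it is analytic in $\Sigma(\pi/2+\varphi_0)$, with entries bounded by $12Hb\,2^b|\lambda|^{-1/b}$. Put $\theta:=\varphi_0/3$ and consider
$$\frac1{2\pi\mathrm i}\int e^{\lambda z}\hat\rho(\lambda)\,d\lambda,\tag{4.8}$$
taken upwards along the two rays $\arg\lambda=\pm(\pi/2+2\theta)$. For $z\in\Sigma(\theta)$ we have $\operatorname{Re}\lambda z\le-|\lambda||z|\sin\theta$. So (4.8) is analytic there, and it is $O(Hb\,2^b\theta^{-1}|z|^{1/b-1})$. By Fubini's theorem and Cauchy's formula, its Laplace transform is $\hat\rho$. It therefore equals $\rho$ almost everywhere on $(0,\infty)$.

For the evaluation we use Theorem 5.1 of Trefethen and Weideman (2014). Suppose an integrand is analytic for $|\operatorname{Im}t|<a$, tends uniformly to zero at infinity, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

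For a rational $z>0$, apply this to (4.8) in the variable $t=\log|\lambda|$, with $a=\theta$. At each node, apply it to (4.3) with $\varphi=\pm3/(4b)$ and $a=1/(4b)$. Both integrands are bounded in their strips by $2^{\operatorname{poly}}e^{-|\operatorname{Re}t|/b}$, so polynomially many nodes suffice. By Theorem 4.3, the matrix inversion loses only $O(\log mH)$ digits. □

### 4.3. Calculating with tables

Functions on $[-X,X)$ are now extended by zero to the left. A *program* is a list of such functions, each of which is one of the following:

- a given table;
- a rational linear combination of two earlier functions;
- an earlier function multiplied by $\mathbf 1_{[\sigma,X)}$, with $\sigma\in[-X,X)$ rational;
- the convolution of an earlier function with a $b$-kernel.

Let $n'$ be the length of the program's description plus $b+\log X$.

For a $b$-kernel, Cauchy's estimate gives $|\rho(t)|+t|\rho'(t)|\le2^{O(b+\log X)}t^{1/b-1}$ on $(0,4X]$. Splitting the integral of $|\rho(t+h)-\rho(t)|$ at $t=h$, we obtain for every bounded $g$
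$$|(\rho*g)(x+h)-(\rho*g)(x)|\le2^{O(b+\log X)}\|g\|_\infty h^{1/b}\qquad(0<h\le1).\tag{4.9}$$

Convolving tables repeatedly would multiply the number of pieces at every step. The next lemma avoids this, because convolution with a kernel creates no new singular points.

**Lemma 4.5.** *Tables within $2^{-q}$ of all functions of a program can be calculated in time polynomial in $n'$ and $q$.*

*Proof.* The *knots* are $-X$, the breakpoints of the given tables, and the truncation points. For a knot $\sigma$, let
$$W_\sigma:=(\sigma+\Sigma(1/b))\cap\{\operatorname{Re}z<2X\}.$$
We claim that every function $g$ of the program has, away from the knots, the form
$$g(x)=\sum_\sigma\mathbf 1\{x>\sigma\}\,g_\sigma(x),\qquad\sum_\sigma\sup_{W_\sigma}|g_\sigma|\le2^{\operatorname{poly}(n')},\tag{4.10}$$
with $g_\sigma$ analytic in $W_\sigma$. This is clear for tables and linear combinations. Truncation at $\sigma'$ merges the terms with $\sigma\le\sigma'$, which is possible because $W_{\sigma'}\subset W_\sigma$. Convolution replaces $g_\sigma(z)$ by
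$$(z-\sigma)\int_0^1\rho(t(z-\sigma))\,g_\sigma(z-t(z-\sigma))\,dt.$$
This is analytic in $W_\sigma$, and the supremum grows by a factor at most $2^b(b+4X)$. There are at most $n'$ steps, so the claim follows.

*The mesh.* Fix a degree $d\ge n'$. To the right of each knot $\sigma$, take a first cell $[\sigma,\sigma+2^{-bd})$. Then cut each $[\sigma+2^j,\sigma+2^{j+1})$, $j\ge-bd$, into $8b$ equal cells. Stop at the next knot or at $X$. This gives $\operatorname{poly}(n',d)$ cells.

Consider a cell other than a first cell. A disc centred in it, with radius four times its length, lies in $W_\sigma$ for every knot $\sigma$ to its left. By (4.10), a Taylor polynomial of degree $d$ approximates $g$ on the cell within $2^{\operatorname{poly}(n')-d}$. If $g$ is a convolution, then by (4.9) a constant does the same on each first cell. So every convolution in the program is within $2^{\operatorname{poly}(n')-d}$ of a piecewise polynomial of degree $d$ on this one mesh.

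*The kernels.* Use the analogous mesh on $[0,2X)$, with the single knot 0. Replace a kernel by zero on the first cell, and by its interpolant at $d+1$ equidistant points on each other cell. By Cauchy's estimate, the interpolation error is at most $4^{-d}$ times the supremum of the kernel on the discs just described. The resulting table has $L^1$ error at most $2^{\operatorname{poly}(n')-d}$. It suffices to know the values at the nodes to $O(d)$ digits.

*The execution.* Keep every function as a table of degree $d$ on the common mesh. Given tables, linear combinations and truncations are handled exactly. For a convolution, convolve the two tables exactly, which amounts to integrating polynomials. On each cell, project the result onto the first $d+1$ Legendre polynomials, and round the coefficients to multiples of $2^{-d}$.

The projection has norm at most $\sum_{k\le d}(2k+1)=(d+1)^2$ in the supremum norm. So one step turns a uniform error $e$ into at most $2^{\operatorname{poly}(n')}(d+1)^2(e+2^{-d})$. The final error is at most
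$$2^{\operatorname{poly}(n')}(d+1)^{2n'}2^{-d},$$
which is below $2^{-q}$ for some $d=\operatorname{poly}(n',q)$. All numbers have polynomial length. □

**Remark 4.6.** Let $c(y)=\mathbb E[h(y-Z)^++p(Z-y)^+]$, where $h,p>0$ are rational and $Z$ is the lead time demand. Then $c'(y)=(h+p)\mathbb P(Z\le y)-p$.

If $Z$ is the demand of $L$ periods, modulated or not, this function is given by a program with $O(m^2L)$ steps. If $Z$ is compound Poisson with $L$ demands on average, we truncate the Poisson series after $O(L+q+n)$ terms and round its weights. The value $c(0)=p\,\mathbb EZ$ is obtained by the trapezoidal rule. Markov's inequality gives the slope conditions after a polynomial increase of $b$. Thus Assumption 2.2 holds for these costs, provided $L$ is counted in unary.

### 4.4. The algorithm

We first solve (2.1). Let $r$ be as in Lemma 2.4, with $r\le0$ on $(-\infty,-X]$. Then $v^+$ vanishes there, so the equation can be restricted to $[-X,X)$. Suppose we have tables $\hat r$ with $r-\delta\le\hat r\le r$.

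For thresholds $\sigma\in[-X,X]^m$, put $\mathbf 1^\sigma_j:=\mathbf 1_{[\sigma_j,X)}$. Let $v^\sigma$ be the bounded solution of the linear equation
$$v^\sigma=\hat r+\mathcal P(\mathbf 1^\sigma v^\sigma)\qquad\text{on }[-X,X).$$
We have $|v^\sigma|\le H\|\hat r\|_\infty$, and (4.9) applies to $v^\sigma-\hat r$.

Form a *grid* from the breakpoints of $\hat r$ and the multiples of a small power of 2. This power, of polynomial length, can be chosen so that every $v_j^\sigma$, for every $\sigma$, varies by at most $\delta$ on each half-open grid cell. The grid is never listed.

**Subroutine: SWEEP($\hat r,\delta$)**

1. $A:=\emptyset$; $x_0:=-X$; $\sigma_j:=X$ for all $j$;

repeat

2. calculate tables $\hat v$ within $\delta$ of $v^\sigma$;
3. find the first grid cell in $[x_0,X)$ on which some $\hat v_k$, $k\notin A$, takes a value above $2\delta$; if there is none, return $\hat v$;
4. $x_0:=$ the left end of this cell; $\sigma_k:=x_0$; $A:=A\cup\{k\}$.

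**Lemma 4.7.** *SWEEP runs in time polynomial in $n$, $\log X$, $\log(1/\delta)$ and the size of $\hat r$. It returns tables within $5H\delta$ of the solution $v$ of (2.1).*

*Proof.* Step 4 is executed at most $m$ times, and initially $v^\sigma=\hat r$. Consider an execution of Step 4. Put $g:=\mathbf 1_{[\sigma_k,X)}v_k^{\rm old}$ and $\Delta:=v^{\rm new}-v^{\rm old}$. With $e_k$ the $k$th unit vector,
$$\Delta=\mathcal P(\mathbf 1^{\rm new}\Delta+g\,e_k).$$
Hence $\Delta$ vanishes to the left of $\sigma_k$. To the right of $\sigma_k$, the indicator $\mathbf 1_j^{\rm new}$ equals 1 exactly for $j\in A$. It follows that
$$\Delta_i=\rho_{ik}*g,$$
where $\rho$ is the renewal density of Proposition 4.4 with the columns outside $A$ set to zero.

So $v^\sigma$ is always given by a program with $O(m^2)$ steps, whose knots are grid points. Lemma 4.5, with $b'$ in place of $b$, carries out Step 2. Step 3 is a bisection over the grid with Sturm tests.

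Now put $E:=v-v^\sigma$. For any $\sigma$,
$$E=r-\hat r+\mathcal P(v^+-\mathbf 1^\sigma v^\sigma).\tag{4.11}$$
Thus $E\ge\mathcal P(\mathbf 1^\sigma E)$, and iteration gives $E\ge0$.

When $k$ enters $A$, the choice of the cell gives $v_k(\sigma_k)\ge v_k^{\rm old}(\sigma_k)\ge0$. By monotonicity, $v_k\ge0$ on $[\sigma_k,X)$. Values to the left of $x_0$ never change again, so at termination $v_j^\sigma\le3\delta$ on $[-X,\sigma_j)$ for every $j$.

These two facts give $v^+-\mathbf 1^\sigma v^\sigma\le E+3\delta$. By (4.11), $E\le4\delta+\mathcal PE$, and hence $E\le4H\delta$. The returned tables add an error of at most $\delta$. □

Two sweeps give $G^w$ for any rational $w$.

**Subroutine: COST($w,\delta$)**

1. $X:=\lceil2^{b+2}(\bar w+\|w\|_\infty)\rceil$;
2. tabulate $u$ by SWEEP, with $r=c'$;
3. tabulate $B$ and $\tilde c$ by integration, using (2.3);
4. tabulate $v^w$ by SWEEP, with $r=r^w$ from (4.1);
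5. return $w+B-v^w$.

Both sweeps are legitimate, since for $x\le-X$ we have $c'(x)<0$ and
$$r_i^w(x)\le2\|w\|_\infty-2^{-b}(X-2^b)\le0.$$
Steps 2, 3 and 4 amplify errors by factors $O(H)$, $O(X)$ and $O(H)$. Starting with an accuracy of order $\delta/(H^2X)$, COST therefore returns tables within $\delta$ of $G^w$ on $[-X,X)\supset[-Y,Y]$ in polynomial time. Minimizing these tables evaluates $\Theta(w)$ to any prescribed number of digits.

**The algorithm:**

1. (input $q$); $\delta:=2^{-q}/(9H)$;
2. by the ellipsoid method, find $w$ with $\Theta(w)\le\Theta(w^*)+\delta/(2H)$;
3. $\hat G:=\mathrm{COST}(w,\delta/2)$, with $X$ as in that call;

for each state $i$ do

4. find $S_i\in[-Y,Y]$ with $\hat G_i(S_i)\le\inf_{[-Y,Y]}\hat G_i+\delta$;
5. $x_-:=-X$; $x_+:=S_i$;
6. while $x_+-x_->\delta/(2^bH)$: let $x$ be the midpoint; if $\hat G_i(x)>K_i+\hat G_i(S_i)+5\delta$ then $x_-:=x$, else $x_+:=x$;
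7. $s_i:=x_-$.

**Theorem 4.8.** *Under Assumptions 2.1 and 2.2, the algorithm runs in time polynomial in $q$, $b$ and the input length. It returns a rational $(s,S)$ policy whose expected total cost, from every initial state, is within $2^{-q}$ of the minimum over all policies.*

*Proof.* We use Theorem 4.3.13 of Grötschel, Lovász and Schrijver (1988), in the following special case. Let a convex function on $\mathbb R^m$ be given by an oracle for its approximate values, and let a rational cube and a rational $\varepsilon>0$ be given. Then one can find, in oracle-polynomial time, a rational point within $\varepsilon$ of the cube whose value is at most $\varepsilon$ above the value at every point lying $\varepsilon$-deep in the cube.

Take the cube $[-1,\bar w+1]^m$. By Theorem 4.1 and Lemma 3.2, this carries out Step 2 in polynomial time. The other steps are also polynomial.

By Theorem 4.1, $|\hat G-G|\le\delta$. Therefore
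$$K_i+G_i(S_i)\le w_i^*+3\delta,\qquad w_i^*-\delta\le K_i+\hat G_i(S_i)\le w_i^*+2\delta.$$
The bisection maintains the inequalities
$$x_-<s_i^*,\qquad G_i(x_-)\ge w_i^*,\qquad G_i(x_+)\le w_i^*+8\delta.$$
They hold initially, because $G_i(-X)\ge c_i(-X)\ge\bar w$. If the test in Step 6 succeeds, then $G_i(x)>w_i^*+3\delta\ge K_i+G_i(S_i)$. Since $x\le S_i$, (3.2) then forces $x<s_i^*$. If the test fails, then $G_i(x)\le w_i^*+8\delta$. At the end, the Lipschitz bound gives $G_i(s_i)\le w_i^*+9\delta$.

Now use (3.3) and the monotonicity of $G_i$ to the left of $s_i^*$.

- For $x<s_i$ we have $V_i(x)=w_i^*$, so ordering up to $S_i$ loses at most $3\delta$.
- For $s_i\le x\le s_i^*$ we have $G_i(x)\le V_i(x)+9\delta$.
- For $x\ge s_i^*$ we have $G_i(x)=V_i(x)$.

The policy is thus $9\delta$-greedy, and Lemma 3.2 completes the proof. □

The running time depends on $H$ only through $\log H$. We may therefore take a discount factor exponentially close to 1, and this yields the average cost.

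**Theorem 4.9.** *Let the demand state follow an irreducible rational stochastic matrix $\Pi$, and let all $K_i$ equal $K$. Under Assumptions 2.1 and 2.2, an $(s,S)$ policy whose long run (upper) average cost is within $2^{-q}$ of the infimum over all policies can be found in time polynomial in $q$, $b$ and the input length.*

*In particular, for $m=1$ and under these assumptions, one finds in polynomial time a pair $(s,S)$ at which*
$$C(s,S)=\frac{K+\int_{[0,S-s]}c(S-t)\,U(dt)}{U(S-s)}$$
*is within $2^{-q}$ of its global minimum. Here $U$ is the renewal function of the demand, with a renewal at 0.*

*Proof.* Let $V,G$ belong to $P=\alpha\Pi$, and put $\underline V:=\min_{i,x}V_i(x)$. By Lemma 3.2, $\underline V=G_{j^*}(y^*)$ for some state $j^*$ and some $y^*\ge-2^b$. We claim that
$$V_i(x)\le\underline V+M\qquad(x\le Y),$$
with an explicit $M=2^{\operatorname{poly}(n)}$ independent of $\alpha$.

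To see this, follow the base-stock policy with level $-2^b$ until the state is $j^*$ and the position is at most $-2^b$. Then order up to $y^*$ and continue optimally. Each earlier period costs at most $2^{3b+2}$. By Assumption 2.1, each demand exceeds $(2^{b+1}b)^{-b}$ with probability at least $1/2$. So the position falls to $-2^b$ or below in expected time $2^{\operatorname{poly}(n)}$, and the base-stock policy never raises it above that level. Reaching $j^*$ takes a further expected time of at most $m\pi^{-m}$, where $\pi$ is the least positive entry of $\Pi$. This proves the claim.

Write $V_t$ for the value of $V$ at the state in period $t$. Under any policy, (3.1) gives
$$\mathbb E[\text{cost}_t]\ge\mathbb EV_t-\mathbb EV_{t+1}+(1-\alpha)\mathbb EV_{t+1}.\tag{4.12}$$
If the average cost is finite, then $\mathbb E|y_t|$, and hence $\mathbb EV_{t+1}$, is bounded along a subsequence. Summing (4.12) shows that the average cost is at least $(1-\alpha)\underline V$.

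For a $\delta$-greedy $(s,S)$ policy, the reverse of (4.12) holds up to $\delta$. If all $S_i\le Y$, the position is at most $Y$ from some time of finite expectation onwards. The average cost is then at most $\delta+(1-\alpha)(\underline V+M)$. Take $1-\alpha=2^{-q-1}/M$, and run the algorithm with $q+1$ in place of $q$.

For $m=1$, the renewal reward theorem identifies $C(s,S)$ with the average cost. □

#### 4.4.1. Comparisons with earlier algorithms

1. Bázsa and den Iseger (2001) treat $m=1$ and need no analyticity. Their search moves among policies and must deal with local minima. Ours moves among the values $w$, where the problem is convex. The nonconvexity is confined to the minimization of explicit tables. We share with them the use of Laplace inversion.

2. For $m=1$, dropping the constraint $y\ge x$ is the idea of Zheng (1991), and a search over one scalar cost parameter appears in Feng and Xiao (2000). For $m>1$ the constraint cannot simply be dropped, because a change of state may leave the position far above $S_i$. The term $B$ in (3.4) accounts for this.

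3. Finding thresholds in increasing order is a known method for problems without fixed costs; see Karlin (1960) and Chen and Song (2001). SWEEP follows this idea. Geometric meshes with high polynomial degree are standard for Volterra equations (Brunner and Schötzau 2006). Theorem 4.3 is what allows their use on an exponentially long interval. The empty arc in its proof is in the spirit of the polygon argument of Dmitriev and Dynkin (1946).

4. The schemes of Halman et al. (2009) and Halman and Nannicini (2018) assume convex costs, while Halman et al. (2012) admit nonconvex ordering costs. They allow distributions which we do not, and they control relative error, in time polynomial in $1/\varepsilon$. Liu, Geng and Zhao (2023) bound the error of approximate policies for continuous nonstationary demand with fixed costs.

5. The degree of our polynomial is large, and we make no claim about practical speed. Our guarantee concerns the cost of the policy, not its distance from an optimal pair $(s,S)$.

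## 5. Densities with two breakpoints

Fix a bounded probability density with finite variance, of the form
$$f(x)=\sum_{j=0}^kg_j(x-z_j)\,\mathbf 1\{x>z_j\}.\tag{5.1}$$
The *breakpoints* $0\le z_0<\dots<z_k$ are rational, and each $g_j$ is a nonzero entire function of finite order. This includes all piecewise exponential-polynomial densities on $[0,\infty)$ with rational breakpoints. A shifted Erlang density has $k=0$, a uniform density has $k=1$, and a triangular density with an interior mode has $k=2$.

The problem $\mathrm{LOT}(f)$ is the finite horizon problem with independent demands $a_tZ_t$, where each $Z_t$ has density $f$. The costs are $c_t(y)=h_ty^++p_t(-y)^+$, with a common fixed cost $K$. The positive integers $a_t$ and the positive rationals $h_t,p_t,K$ are given in binary, and $q$ is given in unary. The task is to find an $(s,S)$ policy within $2^{-q}$ of optimal from every initial state.

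**Theorem 5.1.** *Let $f$ be as in (5.1).*

*(a) If $k=0$ and $g_0$ is an exponential polynomial with algebraic coefficients and exponents, then $\mathrm{LOT}(f)$ is solvable in polynomial time.*

*(b) If $k\ge1$, then $\mathrm{LOT}(f)$ is #P-hard under polynomial time Turing reductions.*

The first step of (b) follows the idea used by Halman et al. (2009) for discrete demand. The second extends the inclusion-exclusion argument of Dyer and Frieze (1988) for uniform variables.

*Proof.* (a) An exponential polynomial which is integrable on $(0,\infty)$ has only exponents with negative real part. So $g_0$ satisfies Assumption 2.1 with a constant $b$, and scaling by $a_t$ adds $O(\log a_t)$ to $b$. Adding $z_0\sum_{t'<t}a_{t'}$ to the position in period $t$ removes the shifts from the demands and translates the costs. Now apply Theorem 4.8.

(b) After multiplying $Z$ by a fixed integer, we may assume that the $z_j$ are integers. Put $W:=\sum_{t\le T}a_tZ_t$, with distribution function $F_W$.

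*Step 1: an oracle for $\mathrm{LOT}(f)$ evaluates $F_W$ to any number of digits.* Let $\beta,\varepsilon\in(0,1)$ be rational. Use $T+1$ periods, with
$$c_t(y)=\zeta|y|\quad(t\le T),\qquad c_{T+1}(y)=(1-\beta)y^++\beta(-y)^+,$$
where $0<\zeta\le\varepsilon(1-\beta)/(2T\,\mathbb EW)$. The function $N(y):=\mathbb E\,c_{T+1}(y-W)$ has derivative $F_W-\beta$. It has a minimizer $y^*$ in $[0,\mathbb EW/(1-\beta)]$.

Never ordering again is feasible, and any later order costs $K$. Since $\min\{K,c\}\ge c-c^2/K$,
$$N(y)-\mathbb E(|y|+W)^2/K\ \le\ G_1(y)\ \le\ N(y)+\zeta T(|y|+\mathbb EW).$$
Starting from a very negative position shows that an $\varepsilon$-optimal policy has $G_1(S_1)\le\min G_1+\varepsilon$. In particular, $\zeta|S_1|\le G_1(0)+\varepsilon\le\mathbb EW+2$. Choose
$$K\ge\varepsilon^{-1}\,\mathbb E\big((\mathbb EW+2)/\zeta+W\big)^2.$$
Both $\zeta$ and $K$ can be taken of polynomial length. We obtain $N(S_1)\le N(y^*)+3\varepsilon$. Since $N'$ is Lipschitz with constant $\|f\|_\infty$,
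$$|F_W(S_1)-\beta|\le\eta:=(6\varepsilon\|f\|_\infty)^{1/2}.$$
Comparing $S_1$ with a given rational $x$ now certifies either $F_W(x)\ge\beta-\eta$ or $F_W(x)\le\beta+\eta$. Bisection on $\beta$ completes the step.

*Step 2: encoding perfect matchings.* Counting perfect matchings is #P-complete (Valiant 1979). Take a graph with vertices $0,\dots,2l-1$ and $T\ge l$ edges. Write
$$d_j:=z_j-z_0,\qquad g_j(t)=\gamma_j\frac{t^{r_j-1}}{(r_j-1)!}+O(t^{r_j}),\quad\gamma_j\ne0.$$
Put
$$Q:=Td_k+1,\qquad\nu:=lr_1+(T-l)r_0,\qquad A:=\nu2^{T+4}Q^{2l}.$$
Give the edge $e=\{u,v\}$ a period of its own, with $a_e:=A+Q^u+Q^v$.

Expanding (5.1) in each factor gives
$$F_W(x)=\sum_{\mathbf j}\Psi_{\mathbf j}(x-x_{\mathbf j})\,\mathbf 1\{x>x_{\mathbf j}\},\qquad x_{\mathbf j}:=\sum_ea_ez_{j_e}\in\mathbb Z.$$
The sum is over $\mathbf j\in\{0,\dots,k\}^T$, and $\Psi_{\mathbf j}$ is the entire function
$$\Psi_{\mathbf j}(y)=\int_{t\ge0,\ \sum t_e\le1}\ \prod_e\frac y{a_e}\,g_{j_e}\Big(\frac{yt_e}{a_e}\Big)\,dt.$$
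Consider the point
$$x_0:=z_0\sum_ea_e+d_1\Big(lA+\sum_uQ^u\Big).$$
Subtract $z_0\sum_ea_e$ and compare the last $2l$ digits in base $Q$. This shows that $x_{\mathbf j}=x_0$ forces $\sum_{e\ni u}d_{j_e}=d_1$ at every vertex $u$. Since $d_1$ is the least positive $d_j$, the vector $\mathbf j$ is then the indicator of a perfect matching. Conversely, every perfect matching gives $x_{\mathbf j}=x_0$.

For such a $\mathbf j$, the leading term of $\Psi_{\mathbf j}$ at 0 is $\big(\prod_e\gamma_{j_e}a_e^{-r_{j_e}}\big)y^\nu/\nu!$. Therefore
$$F_W^{(\nu)}(x_0+)-F_W^{(\nu)}(x_0-)=\gamma_1^l\gamma_0^{T-l}A^{-\nu}\sum_{\mathbf j\text{ matching}}\ \prod_e(A/a_e)^{r_{j_e}}.\tag{5.2}$$
Each product lies in $[1-2^{-T-3},1]$. So the sum is within $1/8$ of the number of perfect matchings.

*Step 3: recovering the jump.* We have $x_0=O(TA)$ and $a_e\ge A$, and the $g_j$ have finite order. Hence $|\Psi_{\mathbf j}(y)|\le2^{\operatorname{poly}(T)}$ for complex $|y|\le x_0+2$. On each of $[x_0-1,x_0]$ and $[x_0,x_0+1]$, the function $F_W$ thus agrees with an entire function bounded by $M=2^{\operatorname{poly}(T)}$ on $|z-x_0|\le2$.

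Take a one-sided difference quotient of order $\nu$ with step $h\le1/\nu$, formed from values with error $\eta$. By Cauchy's estimate, it gives the corresponding derivative in (5.2) within
$$\nu h(\nu+1)!\,M+2^\nu\eta h^{-\nu}.$$
By Step 1, we obtain the jump to any polynomial number of digits.

The constants $\gamma_0,\gamma_1$ are jumps of derivatives of the distribution function of $Z$, so the same procedure calculates them. Dividing (5.2) by its prefactor and rounding gives the number of perfect matchings. □
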